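# A comparison proof of the parameter-uniform finite element estimate for Moreau-Yosida regularized state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of a theorem of Hintermüller and Hinze on linear-quadratic elliptic control problems with a pointwise state constraint in a smooth domain of dimension $d=2,3$. Under a Slater condition, linear finite elements on quasi-uniform meshes approximate the Moreau-Yosida regularized problem with order $h^{1-d/4}$, uniformly in the regularization parameter. The proof shifts the continuous and the discrete minimizer along a Slater direction, so that the penalty cannot increase, and then compares costs. It uses no adjoint state, no multiplier and no finite element theory for measure data. The same shift bounds the regularization error and yields a parameter selection rule.

**Mathematics Subject Classification (2020):** 49M25, 49M37, 65N15, 65N30

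**Keywords:** Elliptic optimal control, state constraints, Moreau-Yosida regularization, uniform error estimates, Slater condition.

## 1 Introduction

Moreau-Yosida regularization replaces a pointwise state constraint by a quadratic penalty with a large weight $\gamma$; see [8]. To couple $\gamma$ to a mesh size $h$, one wants a discretization error bound that survives the limit $\gamma\to\infty$. Such a bound is the central result of Hintermüller and Hinze [7, Theorem 3.5]. The purpose of this note is to derive it directly from the minimizing property of the solutions.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a smoothly bounded domain of finite diameter. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$. Inequalities between functions hold almost everywhere. The form

$$a(y,v)=\int_\Omega\Big(\sum_{i,j=1}^d a_{ij}y_{x_i}v_{x_j}+\sum_{i=1}^d b_iy_{x_i}v+cyv\Big)$$

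is assumed to have smooth coefficients on $\bar\Omega$ and to be coercive on $H^1(\Omega)$. For $f\in L^2(\Omega)$ let $\mathcal Gf$ solve the Neumann problem $a(\mathcal Gf,v)=(f,v)$ for all $v\in H^1(\Omega)$. Given a Hilbert space $U$ and a bounded linear operator $B:U\to L^2(\Omega)$, put $S=\mathcal GB$. By elliptic regularity, $S:U\to H^2(\Omega)$ is bounded.

For $\alpha>0$ and $y_0\in L^2(\Omega)$ the control problem is

$$\min_{w\in U}\ j(Sw,w)\quad\text{subject to } Sw\le0,\qquad j(z,w):=\tfrac12\|z-y_0\|^2+\tfrac\alpha2\|w\|_U^2. \tag{1.1}$$

The upper bound is zero, as in the analysis of [7]. Other bounds are treated in Section 3.2. We assume the Slater condition

$$S\hat u\le-\tau\quad\text{for some }\hat u\in U,\ \tau>0. \tag{1.2}$$

With $\gamma>0$, a fixed shift $0\le\bar\lambda\in L^2(\Omega)$ and $z^+=\max(0,z)$, the regularized problem is

$$\min_{w\in U}\ J^\gamma(w):=j(Sw,w)+P_\gamma(Sw),\qquad P_\gamma(z):=\frac1{2\gamma}\|(\bar\lambda+\gamma z)^+\|^2. \tag{1.3}$$

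Its variational discretization [10] replaces $S$ by the linear finite element approximation $S_h$ described in Section 3:

$$\min_{w\in U}\ J_h^\gamma(w):=j(S_hw,w)+P_\gamma(S_hw). \tag{1.4}$$

Each of these problems minimizes a continuous, strongly convex functional over a nonempty closed convex set. They therefore have unique solutions $u$, $u^\gamma$, $u_h^\gamma$, with states $y=Su$, $y^\gamma=Su^\gamma$, $y_h^\gamma=S_hu_h^\gamma$. Throughout, $C$ may depend on the data, including $\alpha$ and $\bar\lambda$, but never on $\gamma$ or $h$. The theorem to be proved states that

$$\|u^\gamma-u_h^\gamma\|_U+\|y^\gamma-y_h^\gamma\|_{H^1}\le Ch^{1-\frac d4}\qquad\text{for all }\gamma>0,\ 0<h\le h_0. \tag{1.5}$$

This order corresponds to the results of Deckelnick and Hinze [4, 5] for the unregularized problem. Lavrentiev and barrier regularizations are analyzed in [11] and [12]. The proof of (1.5) in [7] subtracts the continuous and discrete optimality systems and introduces auxiliary discrete states and adjoints. It then needs uniform $L^1$-bounds for both regularized multipliers, and Casas' error estimate for equations with measure data [3]. None of these steps occurs below.

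The closest precedents for our argument concern problems with hard constraints. Meyer [14] uses a Slater point to turn each of the continuous and discrete solutions into a feasible point of the other problem, a technique that goes back to Falk [6]. Ortner and Wollner [15] obtain multiplier-free estimates for gradient constraints by comparing cost values. We borrow this two-way comparison.

In (1.3) and (1.4) there is no feasibility to restore. The difficulty is instead that the local Lipschitz constant of $P_\gamma$ grows with $\gamma$. The observation added here is that a Slater shift places the state of each competitor *below the optimal state of the other problem*, whether or not that state is feasible. Since $P_\gamma$ is monotone, it then drops out of the comparison.

Section 2 records three elementary properties of (1.3). Section 3 proves (1.5) and its refinement for smoother controls. Section 4, which is not needed for (1.5), treats the overall error and the choice of $\gamma$.

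## 2 Properties of the regularized problem (1.3)

First, the penalty is monotone:

$$z_1\le z_2\quad\Longrightarrow\quad P_\gamma(z_1)\le P_\gamma(z_2). \tag{2.1}$$

Second, $J^\gamma-\frac\alpha2\|\cdot\|_U^2$ is convex, so $J^\gamma$ grows quadratically away from its minimizer:

$$\tfrac\alpha2\|w-u^\gamma\|_U^2\le J^\gamma(w)-J^\gamma(u^\gamma)\qquad\text{for all }w\in U. \tag{2.2}$$

Third, the minimizers are bounded. The tangent inequality for the convex functional $P_\gamma$ at zero reads

$$P_\gamma(z)\ge P_\gamma(0)+(\bar\lambda,z). \tag{2.3}$$

Hence $J^\gamma(u^\gamma)\le J^\gamma(0)$ gives

$$\tfrac\alpha2\|u^\gamma\|_U^2\le(y_0-\bar\lambda,y^\gamma)-\tfrac12\|y^\gamma\|^2\le\tfrac12\|y_0-\bar\lambda\|^2.$$

The same computation applies to (1.4). Thus, for all $\gamma$ and $h$,

$$\|u^\gamma\|_U,\ \|u_h^\gamma\|_U\le\alpha^{-1/2}\|y_0-\bar\lambda\|. \tag{2.4}$$

## 3 Finite element error analysis for (1.3)

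As in [7], we take quasi-uniform triangulations of mesh size $h\le1$ that cover $\bar\Omega$ exactly, with curved elements at the boundary. Let $X_h$ be the associated space of continuous linear elements. Define $\mathcal G_hf\in X_h$ by $a(\mathcal G_hf,v_h)=(f,v_h)$ for all $v_h\in X_h$, and put $S_h=\mathcal G_hB$.

We use the textbook estimates for the state equation with right-hand side in $L^2(\Omega)$ (see [2], and [1] for curved elements):

$$\|(S-S_h)w\|+h\|(S-S_h)w\|_{H^1}\le Ch^2\|w\|_U, \tag{3.1}$$

$$\|(S-S_h)w\|_\infty\le Ch^{2-\frac d2}\|w\|_U. \tag{3.2}$$

The second follows from the first by the usual interpolation and inverse estimates. Indeed, with $z=Sw$ and its nodal interpolant $I_hz$,

$$\|z-S_hw\|_\infty\le\|z-I_hz\|_\infty+Ch^{-\frac d2}\big(\|I_hz-z\|+\|z-S_hw\|\big)\le Ch^{2-\frac d2}\|w\|_U.$$

### 3.1 Uniform estimate for $\|u^\gamma-u_h^\gamma\|_U+\|y^\gamma-y_h^\gamma\|_{H^1}$

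**Theorem 3.1.** *Assume (1.2). There are $h_0\in(0,1]$ and $C>0$ such that the solutions of (1.3) and (1.4) satisfy*

$$\|u^\gamma-u_h^\gamma\|_U+\|y^\gamma-y_h^\gamma\|_{H^1}\le Ch^{1-\frac d4}\qquad\text{for all }\gamma>0,\ 0<h\le h_0.$$

*Proof.* Put $e=2\hat u/\tau$, so that $Se\le-2$. By (3.2) there is $h_0\le\frac12$ such that $S_he\le-1$ for $h\le h_0$. Let

$$t:=\max\big(\|(S-S_h)u^\gamma\|_\infty,\ \|(S-S_h)u_h^\gamma\|_\infty\big). \tag{3.3}$$

By (2.4) and (3.2) we have $t\le Ch^{2-d/2}$. The shifted controls $v=u^\gamma+te$ and $\tilde v=u_h^\gamma+te$ satisfy

$$S_hv\le S_hu^\gamma-t\le y^\gamma,\qquad S\tilde v\le Su_h^\gamma-t\le y_h^\gamma.$$

By (2.1), therefore, $P_\gamma(S_hv)\le P_\gamma(y^\gamma)$ and $P_\gamma(S\tilde v)\le P_\gamma(y_h^\gamma)$.

By (3.3), the pair $(S_hv,v)$ lies within distance $Ct$ of $(y^\gamma,u^\gamma)$ in $L^2(\Omega)\times U$, and $(S\tilde v,\tilde v)$ lies within distance $Ct$ of $(y_h^\gamma,u_h^\gamma)$. All four pairs are uniformly bounded by (2.4), and the quadratic functional $j$ is Lipschitz on bounded sets. Using the minimality of $u_h^\gamma$ in the middle step, we obtain

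$$J^\gamma(\tilde v)\ \le\ J_h^\gamma(u_h^\gamma)+Ct\ \le\ J_h^\gamma(v)+Ct\ \le\ J^\gamma(u^\gamma)+2Ct. \tag{3.4}$$

Now (2.2) gives $\|\tilde v-u^\gamma\|_U\le C\sqrt t$. Since $\|\tilde v-u_h^\gamma\|_U\le Ct$ and $t$ is bounded,

$$\|u^\gamma-u_h^\gamma\|_U\le C\sqrt t\le Ch^{1-\frac d4}. \tag{3.5}$$

Finally, $y^\gamma-y_h^\gamma=S(u^\gamma-u_h^\gamma)+(S-S_h)u_h^\gamma$, so (3.1) and (2.4) give

$$\|y^\gamma-y_h^\gamma\|_{H^1}\le C\big(\|u^\gamma-u_h^\gamma\|_U+h\big). \tag{3.6}$$

Together, (3.5) and (3.6) are the claimed estimate. $\square$

The proof also contains the improved order for smoother controls.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, for all $\gamma>0$ and $0<h\le h_0$,*

$$\|u^\gamma-u_h^\gamma\|_U+\|y^\gamma-y_h^\gamma\|_{H^1}\le C\big(\|(S-S_h)u^\gamma\|_\infty^{1/2}+h^{2-\frac d2}\big). \tag{3.7}$$

*If $Bu^\gamma$ is bounded in $W^{1,s}(\Omega)$ uniformly in $\gamma$ for some $1<s<\frac d{d-1}$, then the right-hand side is at most $Ch^{\frac32-\frac d{2s}}\sqrt{|\log h|}$.*

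*Proof.* By (3.2),

$$t\le\|(S-S_h)u^\gamma\|_\infty+Ch^{2-\frac d2}\|u^\gamma-u_h^\gamma\|_U.$$

Insert this into $\|u^\gamma-u_h^\gamma\|_U^2\le Ct$. Young's inequality, (3.6) and $h\le h^{2-d/2}$ then give (3.7).

For the second assertion we use, as does [7], the following estimate for the state equation [5, Lemma 2.1]:

$$\|(\mathcal G-\mathcal G_h)f\|_\infty\le Ch^{3-\frac ds}|\log h|\,\|f\|_{W^{1,s}},\qquad 1<s<\tfrac d{d-1}.$$

It bounds the first term in (3.7). The second term is of higher order because $\frac32-\frac d{2s}<2-\frac d2$. $\square$

The second assertion is [7, Corollary 3.6]. We have corrected two misprints in that preprint: the range of $s$, and the penalty factor in its display (3.23), which must be $\frac1{2\gamma}$ to agree with its adjoint equation (3.24).

### 3.2 Estimate for a general upper bound

For a constraint $Sw\le b$, a convex combination takes the place of the translation.

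**Theorem 3.3.** *Let $b\in L^2(\Omega)$, and instead of (1.2) assume $S\hat u\le b-\tau$ for some $\hat u\in U$ and $\tau>0$. Replace the penalties in (1.3) and (1.4) by $P_\gamma(Sw-b)$ and $P_\gamma(S_hw-b)$. Then the conclusions of Theorem 3.1 and Corollary 3.2 hold.*

*Proof.* The functional $Q=P_\gamma-P_\gamma(0)$ is convex and monotone, and $Q(0)=0$. By (2.3), $Q(z)\ge-\|\bar\lambda\|\|z\|$. Hence

$$Q((1-\theta)z)\le(1-\theta)Q(z)\le Q(z)+\theta\|\bar\lambda\|\|z\|\qquad(0\le\theta\le1). \tag{3.8}$$

Choose $h_0\le\frac12$ such that $S_h\hat u\le b-\tau/2$ for $h\le h_0$. Then $Q(S_h\hat u-b)\le0$, and comparison with $\hat u$ gives

$$\tfrac\alpha2\|u_h^\gamma\|_U^2\le j(S_h\hat u,\hat u)+\|\bar\lambda\|\|S_hu_h^\gamma-b\|\le C\big(1+\|u_h^\gamma\|_U\big).$$

Thus $u_h^\gamma$ is uniformly bounded, and so is $u^\gamma$ by the same argument. The number $t$ from (3.3) again satisfies $t\le Ch^{2-d/2}$.

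Put $\theta=2t/(2t+\tau)$, so that $(1-\theta)t=\theta\tau/2$ and $\theta\le2t/\tau$. Define

$$v=(1-\theta)u^\gamma+\theta\hat u,\qquad\tilde v=(1-\theta)u_h^\gamma+\theta\hat u.$$

Then

$$S_hv-b\le(1-\theta)(y^\gamma-b+t)-\theta\tau/2=(1-\theta)(y^\gamma-b),$$

and likewise $S\tilde v-b\le(1-\theta)(y_h^\gamma-b)$. By monotonicity and (3.8),

$$P_\gamma(S_hv-b)\le P_\gamma(y^\gamma-b)+Ct,\qquad P_\gamma(S\tilde v-b)\le P_\gamma(y_h^\gamma-b)+Ct.$$

Also $\|v-u^\gamma\|_U+\|\tilde v-u_h^\gamma\|_U\le Ct$, so $j$ changes by at most $Ct$ as before. This gives (3.4), from which (3.5)-(3.7) follow without change. $\square$

**Remark 3.4.** For completeness, the $\gamma$-dependent estimate [7, Theorem 3.3] for (1.3) and (1.4) follows from the standard perturbation argument for strongly convex problems; compare [10]. The map $g(z)=z-y_0+(\bar\lambda+\gamma z)^+$ is $(1+\gamma)$-Lipschitz on $L^2(\Omega)$. We have $\nabla J^\gamma(w)=\alpha w+S^*g(Sw)$, and similarly for $J_h^\gamma$. Since $\nabla J_h^\gamma$ is strongly monotone with constant $\alpha$ and $\nabla J_h^\gamma(u_h^\gamma)=0=\nabla J^\gamma(u^\gamma)$, the bounds (3.1) and (2.4) give

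$$\alpha\|u^\gamma-u_h^\gamma\|_U\le\big\|S_h^*\big(g(S_hu^\gamma)-g(y^\gamma)\big)\big\|_U+\|(S_h-S)^*g(y^\gamma)\|_U\le C(1+\gamma)h^2.$$

## 4 Overall error and parameter selection

We return to the zero upper bound. Fix $\beta\in(0,1)$ if $d=2$, and $\beta\in(0,\frac12]$ if $d=3$, so that $H^2(\Omega)\hookrightarrow C^{0,\beta}(\bar\Omega)$.

The rate in the next theorem is not new. It is due to Hintermüller, Schiela and Wollner [9]. Correcting a penalized solution with a Slater point is also a known device; see for instance [13, Section 5.2]. We include a proof so that the overall error estimate is free of multipliers as well.

**Theorem 4.1.** *Assume (1.2). For all $\gamma\ge1$ the solutions of (1.1) and (1.3) satisfy*

$$\|u-u^\gamma\|_U+\|y-y^\gamma\|_{H^1}\le C\gamma^{-\frac{\beta}{2(\beta+d)}}. \tag{4.1}$$

*Proof.* By (2.4), $(y^\gamma)^+$ is uniformly bounded in $C^{0,\beta}(\bar\Omega)$. Let $\varepsilon$ be its maximum, attained at $x_0\in\bar\Omega$. The control $u^\gamma+\varepsilon\hat u/\tau$ is feasible for (1.1), so $j(y,u)\le j(y^\gamma,u^\gamma)+C\varepsilon$. Moreover, $P_\gamma(y)\le P_\gamma(0)$ and $P_\gamma(y^\gamma)\ge\frac\gamma2\|(y^\gamma)^+\|^2$. Thus (2.2) with $w=u$ gives

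$$\tfrac\alpha2\|u-u^\gamma\|_U^2+\tfrac\gamma2\|(y^\gamma)^+\|^2\le C\varepsilon+\tfrac1{2\gamma}\|\bar\lambda\|^2. \tag{4.2}$$

For $0<r\le1$ the set $\{x\in\Omega:|x-x_0|<r\}$ has measure at least $r^d/C$, and $(y^\gamma)^+\ge\varepsilon-Cr^\beta$ on it. Averaging over this set and applying the Cauchy-Schwarz inequality, we find

$$\varepsilon\le C\big(r^\beta+r^{-\frac d2}\|(y^\gamma)^+\|\big).$$

Insert this into (4.2) and absorb $\|(y^\gamma)^+\|$ by Young's inequality. Since $r\le1$, the result is

$$\|u-u^\gamma\|_U^2\le C\big(r^\beta+\gamma^{-1}r^{-d}\big).$$

The choice $r=\gamma^{-1/(\beta+d)}$ and the boundedness of $S$ yield (4.1). $\square$

For $\gamma\ge1$ and $\beta=1-d/p$ in the above range, this contains the regularization estimate [7, (3.21)], because

$$r^\beta+\gamma^{-\frac12}r^{-\frac d2}\ge\gamma^{-\frac\beta{2\beta+d}}\ge\gamma^{-\frac\beta{\beta+d}}\qquad\text{for every }r>0.$$

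Adding the estimates of Theorems 3.1 and 4.1 gives the overall error.

**Corollary 4.2.** *Assume (1.2). For all $\gamma\ge1$ and $0<h\le h_0$,*

$$\|u-u_h^\gamma\|_U+\|y-y_h^\gamma\|_{H^1}\le C\Big(h^{1-\frac d4}+\gamma^{-\frac\beta{2(\beta+d)}}\Big).$$

*In particular, the error is $O(h^{1-d/4})$ whenever $\gamma\ge h^{-(2-d/2)(1+d/\beta)}$.*

It therefore suffices to take $\gamma=h^{-7/2}$ for $d=3$, and $\gamma=h^{-3-\delta}$ with any fixed $\delta>0$ for $d=2$.

## Conclusions

Under the Slater condition, the parameter-uniform estimate of [7] reduces to the chain of inequalities (3.4). The penalty enters only through its monotonicity, its convexity and its slope $\bar\lambda$ at zero. None of these depends on $\gamma$, which explains why the estimate is uniform. The discretization enters only through the standard bounds (3.1) and (3.2) for the state equation.
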